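# THE LINEARIZATION DIMENSION OF $\ell_p$ SPHERES

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Linearization, sign-rank, Vapnik–Chervonenkis classes, $\ell_p$ norms, kernel estimates.

## ABSTRACT

In his study of the Nadaraya–Watson estimate, Devroye (1978) counted the subsets of a sample that are cut out by closed $\ell_p$ spheres of $\mathbb R^d$. For even $p$ he did so by regarding the spheres as halfspaces in dimension $1+d(p-1)$. We show that for all $d\ge2$ and all even $p$ no smaller dimension will do, even if the map into the new space is arbitrary and is chosen afresh for every finite sample. More generally, if $d\ge2$ and $p=a/b>1$ is in lowest terms, the dimension must be at least $1+d(ab^{d-1}-1)$. If $p>1$ is irrational, no finite dimension serves for all samples. In the plane, a finite dimension suffices for $1\le p<\infty$ if and only if $p$ is rational.

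## 1. INTRODUCTION

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and let $S(c,r)=\{x:\|x-c\|\le r\}$ be the closed sphere with centre $c$ and radius $r$. The kernel regression estimate with a uniform kernel averages the observations that fall in such a sphere. To prove its uniform convergence, Devroye (1978, Lemma 2) showed that for integer $p$ the $\ell_p$ spheres cut out at most $(2n)^{t(p,d)}$ subsets of $n$ points, where

$$t(p,d)=\begin{cases}1+d(p-1),&p\text{ even},\\ 2^d(1+d(p-1)),&p\text{ odd}.\end{cases}\tag{1}$$

For even $p$ he maps $x$ to the vector with coordinates $x_i^j$ $(1\le i\le d,\ 1\le j<p)$ and $\sum_i x_i^p$, so that spheres become halfspaces.

As an exponent, (1) is generous. For every fixed $p$ and $d$ the number of subsets is $O(n^{d+1})$, by results of Wilkie (1996) and Aschenbrenner et al. (2016). One may therefore ask whether a better map was available.

We give the map as much freedom as the counting argument permits. The *linearization dimension* $\lambda$ of the norm is the least integer with the following property: for every finite $T\subset\mathbb R^d$ there is a map $\phi:T\to\mathbb R^\lambda$ such that every set $T\cap S(c,r)$ is the inverse image of a closed halfspace. If there is no such integer, then $\lambda=\infty$. For the $\ell_p$ norm we write $\lambda(p,d)$. The main result of this paper is that

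$$\lambda(p,d)=1+d(p-1)\qquad\text{for all even }p\text{ and all }d\ge2.\tag{2}$$

Agarwal and Matoušek (1994) showed how to find the smallest linearization of a given polynomial. Here only signs have to be reproduced, so the relevant quantity is the *sign-rank* of a sign matrix, the least rank of a real matrix with the given signs. Counting shows that most classes of a fixed Vapnik–Chervonenkis (VC) dimension at least two have large sign-rank (Ben-David, Eiron and Simon, 2002; Alon, Moran and Yehudayoff, 2017), but it says nothing about a particular class. Methods for particular classes are compared by Hatami et al. (2022), and recent ones are due to Frick, Hosseini and Vasileuski (2026) and Bun and Juvekar (2026).

For spheres, the lower bounds known to us come from the VC dimension, which is at most $\lambda+1$; see Dudley (1979), Despres (2014) and Bhusal et al. (2026). The VC dimension is 3 for every norm in the plane. This gives $\lambda(p,2)\ge2$, whereas (2) gives $2p-1$. We know of no earlier lower bound that tends to infinity with $p$ in a fixed dimension.

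The difficulty is that the maps belonging to larger and larger samples need not have a useful limit. We show that if the surface of the sphere is curved, then maps of locally minimal dimension can be normalized so that a limit exists. The limit solves a functional equation. Following the general plan of Járai (2005), we pass from continuity on a residual set to continuity and then to smoothness. Finally we magnify the solution at a point and obtain polynomials. Smooth solutions of the corresponding equation for straight lines were studied by Timorin (2012).

## 2. MAIN RESULTS

Throughout, $d\ge2$ and $1\le p<\infty$. We begin with the upper bounds, which are elementary.

LEMMA 1. *(i) If $p$ is even, then $\lambda(p,d)\le1+d(p-1)$.*

*(ii) If $p$ is odd, then $\lambda(p,d)\le2^d(2+d(p-1))-1$.*

*(iii) If $p=a/b$ in lowest terms, and either $b$ is odd or $d=2$, then $\lambda(p,d)<\infty$.*

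Part (i) is Devroye's. Part (ii) shows that a single halfspace can replace his intersection of $2^d$ halfspaces. Its proof lets one term of a sum dominate the others, a familiar device in the study of sign-rank; cf. Hatami et al. (2022) and Göös et al. (2025). The maps so obtained do depend on the sample.

The lower bounds need only one curved piece of the unit surface.

CONDITION 1. *There is a nonempty open convex cone $\Omega$, not containing $0$, on which the norm is real analytic, and $\Sigma=\{t\in\Omega:\|t\|=1\}$ has nonzero Gaussian curvature everywhere.*

For $1<p<\infty$ the $\ell_p$ norm satisfies Condition 1, with $\Omega$ the positive orthant. For a polynomial $h$, let $D(h)$ be the dimension of the space spanned by the homogeneous components of $h$ and all their partial derivatives of all orders.

THEOREM 1. *If Condition 1 holds and $\lambda<\infty$, then there is a nonzero real polynomial $h$ that vanishes on $\Sigma$ and satisfies $D(h)\le\lambda+1$.*

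In particular, $\Sigma$ then lies in an algebraic hypersurface of degree at most $\lambda$. For the $\ell_p$ norms more can be said.

THEOREM 2. *If $p=a/b>1$ in lowest terms, then*

$$\lambda(p,d)\ge1+d(ab^{d-1}-1).\tag{3}$$

*If $p>1$ is irrational, then $\lambda(p,d)=\infty$. Consequently (2) holds, and $\lambda(p,2)$ is finite if and only if $p$ is rational.*

*Note.* The proofs show that the lower bounds are local. They persist when the points, centres and radii are confined to arbitrarily small neighbourhoods of any $x$, $c$ and $r$ with $x-c\in r\Sigma$. The proofs give no estimate of the sample size at which the bounds take effect, and they do not cover spheres of a single radius. We do not determine $\lambda(p,d)$ for odd $p$, nor whether it is finite when $b$ is even and $d\ge3$.

## 3. PROOFS

*Proof of Lemma 1.* Fix $T$, and choose one sphere for each subset that can be cut out. Each radius can be increased slightly, so we may avoid any finite set of values of $r$. Put $t=x-c$. It suffices to find a linear space of functions of $x$ that contains a positive function and, for each chosen sphere, a function having the sign of $r-\|t\|$ on $T$. If this space has dimension $N$, division by the positive function gives a map into $\mathbb R^{N-1}$.

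Part (i) was described in Section 1. For (ii), put $N_s(t)=r^p-\sum_i s_it_i^p$ for $s\in\{-1,1\}^d$, and consider

$$\sum_s e^{\beta s\cdot t}N_s(t).\tag{4}$$

As $\beta\to\infty$, the terms with $s_it_i=|t_i|$ for all $i$ dominate, and these have the required sign. One $\beta$ serves for all the points and chosen spheres. As $c$ and $r$ vary, each term stays in a space of dimension $2+d(p-1)$ that contains $e^{\beta s\cdot x}$.

For (iii), consider $\prod_\omega(r^p-\sum_i\omega_i|t_i|^p)$, where the $\omega_i$ range independently over the $b$-th roots of unity. We may assume that no factor vanishes on $T$. The product is a real polynomial in the $|t_i|^a$. On the orthant with signs $s$ it is therefore a polynomial $N_s(t)$ of degree at most $ab^{d-1}$.

If $b$ is odd, the factors with $\omega\ne(1,\dots,1)$ occur in conjugate pairs, and (4) works again. If $b$ is even and $d=2$, the three additional factors with real $\omega$ are positive when $|t_1|,|t_2|<r$. In this case subtract $\sum_{i,\pm}\exp(\beta^2(\pm t_i-r))$ from (4). This sum is negligible inside the square and dominant outside it. Q.E.D.

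The proof of Theorem 1 needs five more lemmas. In all of them Condition 1 holds and $\lambda<\infty$. Open sets are understood to be nonempty, and $|\cdot|$ denotes Euclidean length.

**Incidences and windows.** Identify a sphere with $y=(c,r)$ and put $f(x,y)=r-\|x-c\|$. We call $x$ and $y$ *neighbours*, and write $x\sim y$, if the *direction* $\theta=(x-c)/r$ lies in $\Sigma$. This defines a bipartite graph. Its edges form a manifold that is parametrized both by $(x,t)$, with $t=x-c\in\Omega$, and by $(y,\theta)$. In particular, the neighbours of an open set form an open set.

A path of two edges is *proper* if its two directions differ. We shall use the following fact.

(G) *On the proper paths with a given first vertex, the last vertex is an open map.*

To see this, note that the gradients of the norm at distinct points $\theta,\theta'\in\Sigma$ are linearly independent. Otherwise they would be equal or opposite, and the unit surface would contain the segment from $\theta$ to $\theta'$ or to $-\theta'$. Since $-\theta'\ne\theta$, this contradicts the curvature at $\theta$. By the implicit function theorem, $\|x'-c\|=\|x-c\|$ can now be solved for $c$ when $x'$ is perturbed. Likewise $f(x,y)=f(x,y')=0$ can be solved for $x$ when $y'$ is perturbed. This proves (G).

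A *window* is a product $P\times Q$ of an open set of points and an open set of spheres that contains an edge. Its *rank* is the largest sign-rank of a finite matrix $(\operatorname{sign}f(x_i,y_j))$ without zero entries, where $x_i\in P$ and $y_j\in Q$. Let $k$ be the least rank of a window. Then $k\le\lambda+1$.

In a window of rank $k$, take a connected component of the induced graph that contains an edge, and call its vertex sets $X$ and $Y$. By (G) the component contains an open set. It is the union of the iterated sets of neighbours of that set, so $X$ and $Y$ are open. From now on we work inside $X\times Y$. Its graph is connected, and every window in it has rank exactly $k$.

**The limit of the samples.** Choose dense sequences of distinct $x_i\in X$ and $y_j\in Y$ with all $f(x_i,y_j)\ne0$. For each $n$ there are vectors $u(x_i),v(y_j)\in\mathbb R^k$, $i,j\le n$, whose inner products have the signs of $f$. By perturbation, we may assume that any $k$ of the $u$'s are independent, and likewise for the $v$'s.

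Pass to the ultrapower ${}^*\mathbb R$ along a free ultrafilter on the integers $n$; see Goldblatt (1998). We obtain hyperfinite sets $\hat X,\hat Y$ and internal maps $u,v$ into ${}^*\mathbb R^k$ with

$$\operatorname{sign}\langle u(x),v(y)\rangle=\operatorname{sign}f(x,y)\ne0.$$

For an ordinary open set $P\subset X$ put $\hat P=\hat X\cap{}^*P$, and define $\hat Q$ similarly. Maxima over these sets exist, and the facts of linear algebra hold by transfer. Every point of $X$ is infinitely close to a point of $\hat X$, and likewise for $Y$.

For $g\in GL_k({}^*\mathbb R)$, the unit vectors $u^g=gu/|gu|$ and $v^g=g^{-T}v/|g^{-T}v|$ give the same signs. Put

$$w_g(P)=\min_{|\xi|=1}\max_{x\in\hat P}|\langle u^g(x),\xi\rangle|,\qquad \pi_g(P,Q)=\max_{x\in\hat P,\ y\in\hat Q}|\langle u^g(x),v^g(y)\rangle|.$$

Define $w_g(Q)$ in the same way from $v^g$. All these numbers lie in $(0,1]$, but they may be infinitesimal.

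LEMMA 2. *For every window $P\times Q$ there are finitely many open sets $P_i\subset P$ and $Q_j\subset Q$ such that, for all $g$, all unit vectors $\xi$ and all choices of $x_i\in\hat P_i$,*

$$\max_i|\langle u^g(x_i),\xi\rangle|\ge k^{-1}\min_jw_g(Q_j),\tag{5}$$

$$w_g(P)\ge k^{-2}\min_{i,j}\pi_g(P_i,Q_j).\tag{6}$$

*The same inequalities hold with points and spheres interchanged.*

*Proof.* Take a matrix of sign-rank $k$ from the window. Let $P_i,Q_j$ be neighbourhoods of its points and spheres, so small that $f$ has constant sign on each $P_i\times Q_j$.

Among the vectors $u^g(x)$, $x\in\hat P_i$, choose $k$ with the largest absolute determinant, and let $\tilde u_i$ be their sum. By Cramer's rule, every $u^g(x)$ with $x\in\hat P_i$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Define $\tilde v_j$ likewise. There is no cancellation in the inner products. Hence $\langle u^g(x_i),\tilde v_j\rangle$ and $\langle\tilde u_i,\tilde v_j\rangle$ have the signs of the matrix, and

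$$|\langle u^g(x_i),\tilde v_j\rangle|\ge w_g(Q_j),\qquad|\langle\tilde u_i,\tilde v_j\rangle|\ge\pi_g(P_i,Q_j),\qquad|\tilde v_j|\le k.$$

If (5) failed, projecting the $u^g(x_i)$ onto $\xi^\perp$ would preserve all signs. By transfer, the matrix would then have sign-rank less than $k$. For (6), take $\xi$ attaining $w_g(P)$ and project the $\tilde u_i$ instead. This changes each inner product by at most $k^2w_g(P)$. Q.E.D.

Let $P_i^\circ,Q_j^\circ$ be the sets that Lemma 2 assigns to $X\times Y$. Choose $g$ for which $\min_jw_g(Q_j^\circ)$ is at least half its supremum over all $g$, and replace $u,v$ by $u^g,v^g$. Omitting the subscript for the identity matrix, we then have

$$\min_jw(Q_j^\circ)\ge\tfrac12\min_jw_g(Q_j^\circ)\qquad\text{for all }g.\tag{7}$$

Let $V_j(P)$ be the largest volume of a parallelepiped spanned by $j$ vectors $u(x)$ with $x\in\hat P$, and define $V_j(Q)$ similarly. Choosing vectors successively, and expanding a determinant along $\xi$, we find that

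$$w(P)^k\le V_k(P)\le k\,w(P).\tag{8}$$

Let $E$ be the set of all finite products whose factors are $1/2$ or numbers $w(P)$ with $P\subset X$ open. Since $w$ is monotone and $X$ has a countable base, there is a countable subset of $E$ with members below every given member of $E$.

LEMMA 3. *For every $\varepsilon\in E$, every open $P\subset X$ contains an open $P'$ with $w(P')<\varepsilon$.*

*Proof.* Write $\alpha\gtrsim\beta$ if $\alpha\ge C\beta$ for some real $C>0$, which may depend on the open sets involved. We first prove the following implication.

(H) *If $w_g\ge\eta>0$ on all open subsets of some open $P_0\subset X$, then $w(P_1)\gtrsim\eta^3$ for every open $P_1\subset X$.*

By (5), with points and spheres interchanged, $w_g\ge\eta/k$ on all open subsets of the set of neighbours of $P_0$. Repeat this step. Since the graph is connected, $w_g\gtrsim\eta$ on every open subset of $X$ or $Y$.

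Let $\sigma_1,\sigma_k$ be the largest and smallest singular values of $g$. Choose unit vectors $e,e'$ with $|gz|\ge\sigma_1|\langle z,e\rangle|$ for all $z$ and $|g^Te'|=\sigma_k$. Each $\hat P_i^\circ$ contains a point $x_i$ with

$$\sigma_k\ge|\langle gu(x_i),e'\rangle|\ge w_g(P_i^\circ)\,|gu(x_i)|\gtrsim\eta\,\sigma_1|\langle u(x_i),e\rangle|.$$

By (5) and (7), $|\langle u(x_i),e\rangle|\gtrsim\eta$ for some $i$. Thus $\sigma_k/\sigma_1\gtrsim\eta^2$. The identity $\langle u,\xi\rangle=\langle gu,g^{-T}\xi\rangle$ gives $w(P_1)\ge(\sigma_k/\sigma_1)w_g(P_1)$, and (H) follows.

Now suppose that $w\ge\varepsilon$ on all open subsets of $P$.

Assume first that $\varepsilon$ is infinitesimal. If it is a product of $N$ factors, then $w(P_1)\le\varepsilon^{1/N}$ for some $P_1$. Put $\delta=1/(4N)$. By (8), $\varepsilon^k\le V_k\le1$ on the open subsets of $P$. Hence there is an open $P_0\subset P$ such that

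$$V_k(P')\ge\varepsilon^\delta V_k(P_0)\qquad\text{for all open }P'\subset P_0,$$

since otherwise a descending chain of more than $k/\delta$ steps would violate these bounds.

Let $g$ send $k$ vectors attaining $V_k(P_0)$ to the standard basis. Then $|gu|\le\sqrt k$ on $\hat P_0$. Every open $P'\subset P_0$ therefore supplies $k$ vectors $u^g$ with absolute determinant at least $k^{-k/2}\varepsilon^\delta$, so $w_g(P')\ge k^{-1-k/2}\varepsilon^\delta$. By (H), $\varepsilon^{4\delta}\ge w(P_1)\gtrsim\varepsilon^{3\delta}$. This is impossible because $\varepsilon^\delta$ is infinitesimal.

Assume next that $\varepsilon$ is not infinitesimal. There is an ordinary integer $N$ such that among any $N+1$ unit vectors, two are less than $\varepsilon$ apart. Near an edge of $P\times Y$, choose concentric spheres $(c,r_0),\dots,(c,r_N)$ and points $x_1,\dots,x_N$ with $r_{l-1}<\|x_l-c\|<r_l$. Surround them by open sets $Q_l\subset Y$ and $P_l\subset P$ on whose products $f$ has constant sign, and pick $y_l\in\hat Q_l$.

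For some $l<m$ we have $|v(y_l)-v(y_m)|<\varepsilon$. These two vectors have inner products of opposite signs with every $u(x)$, $x\in\hat P_m$. Hence $w(P_m)<\varepsilon$, again a contradiction. Q.E.D.

We now discard quantities that are small relative to $E$. Put

$$\mathcal O=\{z\in{}^*\mathbb R:|z|\le1/\varepsilon\text{ for some }\varepsilon\in E\},\qquad\mathfrak m=\{z\in{}^*\mathbb R:|z|<\varepsilon\text{ for all }\varepsilon\in E\}.$$

Then $\mathbb F=\mathcal O/\mathfrak m$ is an ordered field, which we give the order topology. Each of its positive elements is bounded below by the image of a member of $E$.

If $E$ contains no infinitesimal, then $\mathbb F=\mathbb R$. Otherwise $\mathbb F$ contains a nonzero infinitesimal and is totally disconnected. Indeed, for each $e>0$ the elements $z$ with $z/e$ infinitesimal then form an open subgroup that does not contain $e$.

We identify a subspace of $\mathbb F^k$ with its orthogonal projection matrix. For $x\in X$, let $W(x)\subset\mathbb F^k$ be spanned by the images of the vectors $u(x')$ with $x'\in\hat X$ infinitely close to $x$. Define $W'(y)$ in the same way from $v$.

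LEMMA 4. *(i) If $R\subset X$ is dense in some open set, then the spaces $W(x)$, $x\in R$, span $\mathbb F^k$.*

*(ii) There are a window $P_0\times Q_0$ and residual sets $X_0\subset P_0$, $Y_0\subset Q_0$ such that the restrictions of $W$ to $X_0$ and of $W'$ to $Y_0$ are continuous and have constant positive dimensions. Moreover, $W(x)\perp W'(y)$ whenever $x\in X_0$, $y\in Y_0$ and $x\sim y$.*

*Proof.* (i) Let $R$ be dense in $P$. Apply (5) to $P\times Y$, taking each $x_i$ infinitely close to a point of $R\cap P_i$. Lemma 2 for the windows $X\times Q_j$ shows that the right-hand side of (5) is bounded below by a member of $E$. Hence no hyperplane of $\mathbb F^k$ contains the images of all the $u(x_i)$.

(ii) Let $s$ be the largest integer for which there are an open $P_0\subset X$ and an $\varepsilon_0\in E$ such that $V_s\ge\varepsilon_0$ on all open subsets of $P_0$. Since $V_1=1$, Lemma 3 and (8) give $1\le s<k$. Define $s'$ and $Q_0$ similarly for $v$, admitting only sets $Q_0$ that consist of neighbours of $P_0$. We may use the same $\varepsilon_0$ for both.

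Let $X_0$ consist of those $x\in P_0$ that have, for every $\varepsilon\in E$, a neighbourhood $P\subset P_0$ with $V_{s+1}(P)<\varepsilon$. By the maximality of $s$, this is a countable intersection of dense open subsets of $P_0$. Define $Y_0$ likewise, noting that $V_{k+1}=0$.

Orthogonal projection and Cramer's rule give the following estimate, and its analogue for $v$.

(A) *Suppose that $V_{s+1}(P)<\varepsilon$ and that $s$ of the vectors $u(x)$, $x\in\hat P$, span volume at least $\varepsilon_0$. Then every $u(x)$, $x\in\hat P$, is within $\varepsilon/\varepsilon_0$ of its projection on their span. The coefficients of this projection are at most $1/\varepsilon_0$ in absolute value.*

Let $x\in X_0$. The inequality $V_s\ge\varepsilon_0$ holds for the ball of radius $1/n$ about $x$ for all large ordinary $n$. By overspill it holds for some infinite $n$. Thus $W(x)$ contains $s$ unit vectors spanning volume at least $\varepsilon_0$, and by the definition of $X_0$ its dimension is exactly $s$.

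Suppose that $x,x'\in P\cap X_0$ and $V_{s+1}(P)<\varepsilon$. By (A), each unit vector in either of $W(x),W(x')$ is within $k\varepsilon/\varepsilon_0^2$ of the other space. This proves continuity. The same arguments apply to $W'$.

Finally let $x\in X_0$ and $y\in Y_0$ be neighbours. Given $\varepsilon\in E$, take neighbourhoods $P\subset P_0$ and $Q\subset Q_0$ with $V_{s+1}(P)<\varepsilon$ and $V_{s'+1}(Q)<\varepsilon$. Since $s<k$, (A) gives $w(P)\le\varepsilon/\varepsilon_0$. By (6), some $\pi(P_i,Q_j)$ is at most $k^2\varepsilon/\varepsilon_0$. Apply (A) again, now with the spanning vectors taken from $\hat P_i$ and $\hat Q_j$. We obtain

$$\pi(P,Q)\le(k^4+2)\,\varepsilon/\varepsilon_0^3.$$

As $\varepsilon\in E$ is arbitrary, $W(x)\perp W'(y)$. Q.E.D.

An *orthogonal pair* consists of a window $P\times Q\subset P_0\times Q_0$, sets $X_1\subset X_0$ and $Y_1\subset Y_0$ that are residual subsets of $P$ and $Q$, and continuous subspace-valued maps $A\supset W$ on $X_1$ and $B\supset W'$ on $Y_1$. We require that $A$ and $B$ have constant dimensions and that $A(x)\perp B(y)$ for neighbours. Such pairs exist by Lemma 4. Fix one for which $\dim A+\dim B$ is maximal, and delete the isolated vertices of its window.

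LEMMA 5. *After meagre sets are removed from $X_1$ and $Y_1$, we have*

$$A(x)^\perp=\sum_{y'\in Y_1,\ y'\sim x}B(y'),\qquad B(y)^\perp=\sum_{x'\in X_1,\ x'\sim y}A(x')\tag{9}$$

*for all $x\in X_1$ and $y\in Y_1$. The maps $A$ and $B$ then extend continuously to open sets containing $X_1$ and $Y_1$, and the extensions are orthogonal at neighbours. Moreover, $\mathbb F=\mathbb R$.*

*Proof.* We use the Kuratowski–Ulam theorem: in a product of Polish spaces, a meagre set has meagre sections outside a meagre set of parameters (Kechris, 1995, Theorem 8.41). Apply it in both parametrizations of the edges, remove the exceptional vertices, and repeat countably often. We arrive at the following property.

(R) *For every vertex in $X_1\cup Y_1$, its neighbours in $X_1\cup Y_1$ are residual among its neighbours in the window.*

Let $C(x)$ be the first sum in (9), so that $C(x)\subset A(x)^\perp$. If $x_n\to x$ in $X_1$, then by (R) every neighbour of $x$ in $Y_1$ is a limit of neighbours of the $x_n$ in $Y_1$. Hence $\dim C$ is lower semicontinuous, and $C$ is continuous wherever its dimension is locally constant. This is the case on the intersection of $X_1$ with a dense open set. Locally on that set, $(C^\perp,B)$ is an orthogonal pair, so $C^\perp=A$ by maximality.

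The second sum is treated in the same way. Remove the exceptional vertices and restore (R). By density and continuity, this does not alter the sums at the remaining vertices. Thus (9) holds.

Fix $x_0\in X_1$. By (9) we can choose neighbours $y_j\in Y_1$ of $x_0$ and vectors $e_j\in B(y_j)$ that form a basis of $A(x_0)^\perp$. For each $j$, choose neighbours $x_{jl}\in X_1$ of $y_j$ and vectors $e_{jl}\in A(x_{jl})$ that form a basis of $B(y_j)^\perp$. Vertices may be repeated. By (R) and continuity, we can arrange that all the paths $x_0\sim y_j\sim x_{jl}$ are proper. We call such a configuration of vertices a *tree*, with root $x_0$ and leaves $x_{jl}$.

For projections $A_{jl}$ near $A(x_{jl})$, put

$$B_j=(\operatorname{span}_l A_{jl}e_{jl})^\perp,\qquad\Phi((A_{jl}))=(\operatorname{span}_jB_je_j)^\perp.$$

The spanning vectors remain independent near the initial tuple, so $\Phi$ is continuous there. Consider trees $(x,y_j',x_{jl}')$ in a small neighbourhood of the initial tree. If all vertices of such a tree lie in $X_1\cup Y_1$, then orthogonality and a count of dimensions give $B_j=B(y_j')$ and

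$$A(x)=\Phi((A(x_{jl}'))).\tag{10}$$

Now let $x$ be *any* point sufficiently near $x_0$. The trees in our neighbourhood with root $x$ form a nonempty manifold, on which each leaf is an open map by (G). By Baire's theorem, one of these trees has all its leaves in $X_1$.

If $x_n\in X_1$ and $x_n\to x$, then by (R) this tree is a limit of trees with roots $x_n$ and all vertices in $X_1\cup Y_1$. By (10), $A(x_n)$ converges, to a limit that does not depend on the sequence. Since the target space is regular, these limits define a continuous extension of $A$ near $x_0$. The argument for $B$ is identical. By (R), every edge of the window is a limit of edges in $X_1\times Y_1$, so orthogonality persists.

If $\mathbb F\ne\mathbb R$, then $A$ maps a ball continuously into a totally disconnected space, and is constant on that ball. Its value is a proper subspace, because $B\ne0$, and it contains $W(x)$ for a dense set of $x$ in the ball. This contradicts Lemma 4(i). Q.E.D.

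LEMMA 6. *For every $x_0\in X_1$ and every $N$, the extension of $A$ is of class $C^N$ in some neighbourhood of $x_0$.*

*Proof.* We use two standard facts about the Sobolev spaces $H^\tau$.

First, a smooth compactly supported density on a hypersurface of nonzero Gaussian curvature has Fourier transform $O(|\zeta|^{-(d-1)/2})$ (Stein, 1993, Chapter VIII, §3). Convolution with it therefore maps $H^\tau$ into $H^{\tau+1/2}$. Second, for $\tau>0$, a smooth function of finitely many bounded functions in $H^\tau_{\rm loc}$ is in $H^\tau_{\rm loc}$ (Taylor, 1991, §3.1).

We show by induction on $\tau=0,\frac12,1,\dots$ that $A$ is in $H^\tau$ near every point of $X_1$, and that $B(\cdot,r_0)$ is in $H^\tau$ near $c_0$ for every $(c_0,r_0)\in Y_1$. The case $\tau=0$ follows from Lemma 5.

Let $(c_0,r_0)\in Y_1$. By (9), $B(c_0,r_0)^\perp$ is spanned by the values of $A$ at finitely many points $c_0+r_0\theta_l\in X_1$. Take a smooth $\chi\ge0$ on $\Sigma$, positive at the $\theta_l$ and supported sufficiently near them. Put

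$$M(c)=\int_\Sigma\chi(\theta)A(c+r_0\theta)\,d\theta.$$

By the first fact, $M$ is in $H^{\tau+1/2}$ near $c_0$. The integrand is positive semidefinite, so the kernel of $M(c)$ contains $B(c,r_0)$, with equality at $c_0$. By continuity, equality holds near $c_0$.

Thus $B(c,r_0)$ is the spectral projection of $M(c)$ for the eigenvalues near zero. This projection is a smooth function on the symmetric matrices near $M(c_0)$. By the second fact, $B(\cdot,r_0)$ is in $H^{\tau+1/2}$ near $c_0$.

For $A$, apply the same argument to $\sum_j\int_\Sigma\chi_j(\theta)B(x-r_j\theta,r_j)\,d\theta$, where the $r_j$ are the radii of finitely many spheres that suffice in the first sum of (9). This completes the induction, and the lemma follows from the Sobolev embedding theorem. Q.E.D.

*Proof of Theorem 1.* We first form the space of leading Taylor terms of $A$. Its closure under differentiation is a classical property of fundamental forms (cf. Griffiths and Harris, 1979), and we include the argument. Put

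$$R_j(x)=\{\xi\in\mathbb R^k:\partial^\alpha A(x)\xi=0\text{ for all }|\alpha|<j\}.$$

The dimensions of these spaces are upper semicontinuous. Hence there is a ball on which $A$ is $C^k$ and $R_0,\dots,R_k$ have constant dimensions. On this ball, every vector of $R_j(x)$ extends to a $C^1$ section $\xi(\cdot)$ of $R_j$. Differentiating the defining equations gives

$$\partial_i\xi\in R_{j-1},\qquad(\partial^\alpha A)\,\partial_i\xi=-(\partial_i\partial^\alpha A)\,\xi\quad\text{for }|\alpha|=j-1.\tag{11}$$

If $R_{j-1}=R_j$ for some $1\le j\le k$, then (11) shows that $R_j$ does not depend on $x$. It is then orthogonal to $A(x)$ for all $x$ in the ball, and so is zero by Lemma 4(i). The dimensions therefore decrease strictly until they reach zero, and $R_k=0$.

Fix $x_0\in X_1$ in the ball. Choose a basis $\xi_1,\dots,\xi_k$ of $\mathbb R^k$ adapted to the spaces $R_j(x_0)$. Let $q_l$, of degree $j_l$, be the first nonzero Taylor term of $z\mapsto A(x_0+z)\xi_l$. The $q_l$ are linearly independent homogeneous polynomials with values in $\mathbb R^k$. By (11), their span $U$ is closed under differentiation, and hence under translation.

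For $t\in\Omega$ and small $z\in\mathbb R^d$, put

$$\Psi_t(z)=\frac{\|t\|}{\|t+z\|}(t+z)-t.$$

Then $x_0+\Psi_t(z)$ is a neighbour of the sphere $(x_0-t,\|t\|)$. For $t$ in some open subset of $\Omega$, this sphere lies in the domain of $B$. For such $t$, any nonzero $\xi\in B(x_0-t,\|t\|)$ satisfies $A(x_0+\Psi_t(z))\xi=0$ for all small $z$.

Fix $N\ge k$. It follows that the Taylor polynomials of order $N$ at $z=0$ of the $k$ functions

$$A(x_0+\Psi_t(z))\xi_l,\qquad l=1,\dots,k,\tag{12}$$

are linearly dependent for $t$ in an open set. Their coefficients are analytic in $t$, and dependence means that certain minors vanish. Since $\Omega$ is connected, they are dependent for *all* $t\in\Omega$.

Now $\Psi_{\delta t}(\delta z)=\delta\Psi_t(z)$ for $\delta>0$. In (12), replace $(t,z)$ by $(\delta t,\delta z)$, divide the $l$-th function by $\delta^{j_l}$, and let $\delta\to0$. We find that the Taylor polynomials of order $N$ of the functions $q_l\circ\Psi_t$ are dependent.

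Fix $t\in\Sigma$. As $N$ increases, the spaces of linear relations decrease and remain nonzero. Hence there is a nonzero $q\in U$ such that the analytic function $q\circ\Psi_t$ vanishes near $0$. Its translate $q(\cdot-t)\in U$ vanishes on $\Sigma$ near $t$, and therefore on the whole connected analytic manifold $\Sigma$.

Let $h$ be a nonzero coordinate of this translate. The corresponding coordinates of the members of $U$ form a space of dimension at most $k$. This space contains $h$ and is closed under differentiation and under taking homogeneous components. Thus $D(h)\le k\le\lambda+1$. Q.E.D.

*Proof of Theorem 2.* Suppose that $p>1$ and $\lambda(p,d)<\infty$. Restriction to a coordinate plane gives $\lambda(p,2)<\infty$. By Theorem 1, the function $1-(1-t^p)^{1/p}$ is algebraic on $(0,1)$, so it has a Puiseux expansion at $0$. Since it is asymptotic to $t^p/p$, the exponent $p$ is rational.

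Write $p=a/b$ in lowest terms, so that $a>b$. Take $h$ from Theorem 1 in dimension $d$. Let $n$ be its degree and $G$ its homogeneous component of degree $n$.

The polynomial $\sum z_i^a-1$ is irreducible over $\mathbb C$, because it defines a smooth projective hypersurface of positive dimension. Its zeros in the positive orthant form a real hypersurface and are therefore Zariski dense among its complex zeros. Writing $z^b=(z_1^b,\dots,z_d^b)$, we conclude that

$$\sum z_i^a-1\ \text{ divides }\ h(z^b),\qquad\text{and hence}\qquad\sum z_i^a\ \text{ divides }\ G(z^b).\tag{13}$$

Fix generic $z_1,\dots,z_{d-1}$. For $b$-th roots of unity $\omega_1,\dots,\omega_{d-1}$, put $L_\omega=1-\sum_{i<d}\omega_i^az_i^a$. Since $a$ and $b$ are coprime, the $b^{d-1}$ numbers $L_\omega^b$ are distinct and nonzero. For the same reason, the $a$ solutions of $z_d^a=L_\omega$ have distinct $b$-th powers. By (13), all these powers are roots of the nonzero polynomial $h(z_1^b,\dots,z_{d-1}^b,\cdot)$. Hence

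$$n\ge ab^{d-1}.\tag{14}$$

We next show that the Hessian matrix $H_G$ is not everywhere singular. Take a complex zero $z$ of $\sum z_i^a$ with no zero coordinate. Near $t^\circ=z^b$, the relation $t=z^b$ can be inverted, and it defines a holomorphic branch of $F(t)=\sum t_i^p$. By (13), $G$ vanishes on the smooth hypersurface $F=0$. After moving $t^\circ$ slightly along this hypersurface, we can write

$$G=\varphi^m,\qquad\varphi=eF,$$

where $e$ is holomorphic and nonzero near $t^\circ$, and $m$ is the exponent of an irreducible factor of $G$.

We have $m<n$. Otherwise $G$ would be a power of a linear form $L$, and the squarefree polynomial $\sum z_i^a$ would divide $L(z^b)$, which has smaller degree. Put $\nu=n/m>1$. Euler's identity gives

$$t\cdot\nabla\varphi=\nu\varphi,\qquad H_\varphi t=(\nu-1)\nabla\varphi,\qquad H_Ft=(p-1)\nabla F.\tag{15}$$

Suppose that $H_\varphi\xi=0$ at $t^\circ$. By (15), $\xi$ lies in the tangent space $\{\eta:\eta\cdot\nabla F=0\}$. On this space the bilinear forms $H_\varphi$ and $eH_F$ agree. Hence $H_F\xi$ is a multiple of $\nabla F$, and thus of $H_Ft^\circ$. Since $H_F$ is diagonal and invertible, $\xi$ is a multiple of $t^\circ$. But $H_\varphi t^\circ\ne0$, so $\xi=0$.

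Thus $H_\varphi$ is invertible near $t^\circ$. At nearby points with $\varphi\ne0$, (15) gives

$$\det H_G=(m\varphi^{m-1})^d\Big(1+\frac{(m-1)\nu}{\nu-1}\Big)\det H_\varphi\ne0.$$

Choose a real vector $\eta$ at which the polynomial $\det H_G$ is nonzero, and write $\partial_\eta$ for differentiation in this direction. We use the Hessian as in Maeno and Watanabe (2009). The coefficient matrix of the $d$ linear forms $\partial_\eta^{\,n-2}\partial_iG$ is $(n-2)!\,H_G(\eta)$, so these forms are independent. Consequently the $d$ forms $\partial_\eta^{\,l}\partial_iG$ are independent for each $l=0,\dots,n-2$.

This gives $d$ independent derivatives in each of the degrees $1,\dots,n-1$. Counting also $G$ and a nonzero constant, we obtain

$$\lambda(p,d)+1\ge D(h)\ge2+d(n-1).$$

Together with (14), this proves (3). The remaining assertions follow from Lemma 1. Q.E.D.

## RÉSUMÉ

Pour $p$ pair, Devroye (1978) représente les boules $\ell_p$ de $\mathbb R^d$ par des demi-espaces en dimension $1+d(p-1)$. Nous montrons que cette dimension est minimale pour tout $d\ge2$, même si l'application utilisée est arbitraire et dépend de l'échantillon. Si $d\ge2$ et si $p=a/b>1$ est une fraction irréductible, la dimension vaut au moins $1+d(ab^{d-1}-1)$. Si $p>1$ est irrationnel, aucune dimension finie ne convient à tous les échantillons. Dans le plan, pour $1\le p<\infty$, une dimension finie suffit si et seulement si $p$ est rationnel.
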